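# A Time-Rescaling Principle for Composed Alternating Relaxed Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many relaxations of the method of alternating projections (MAP) are available for finding a common point of two closed convex sets. A recent one is the composed alternating relaxed projection algorithm (CARPA) of Shen and Liang. Such methods are usually compared through their linear rates on two subspaces. In this paper we compare their trajectories, for arbitrary closed convex sets in a Hilbert space. We prove that CARPA with parameters $(\gamma,\mu)$ follows the trajectory of MAP at $\mu(1+\gamma)/\gamma$ times the speed. The error is bounded, for all iterations, by a constant times the initial distance to the two sets. The constant does not depend on the sets, and its order $1/\gamma$ is optimal. The result extends to a three-parameter family of methods, to non-stationary parameters and to disjoint sets. As a consequence, on any given pair of intersecting sets, the damped methods of this family converge in norm from every starting point if and only if MAP does. They also have the same polynomial rates as MAP, with the same leading constants, once time is rescaled.

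**Keywords.** Feasibility problem, Alternating projections, Relaxation, Norm convergence, Sublinear convergence

## 1 Introduction

Let $X,Y$ be nonempty closed convex subsets of a real Hilbert space $\mathcal H$. This paper concerns projection methods for the problem

$$\text{find } x\in Z:=X\cap Y. \tag{1.1}$$

The oldest of them is the method of alternating projections (MAP), which iterates $T=P_YP_X$ [1, 8]. Its variants use the same two projections and combine them differently. They include simultaneous projections (SP), relaxed and generalized relaxed alternating projections (RAP, GRAP) [2, 10], and the Douglas–Rachford method (DR). There are also damped versions of DR: relaxed averaged alternating reflections (RAAR) [16], the method DRAP of Thao [22], and CARPA, which Shen and Liang [21] introduced together with a non-stationary version, nsCARPA. Further parameters were added to CARPA in [15].

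For two subspaces, the exact linear rates of these methods are known in terms of principal angles [2, 10, 15, 21]. Such rates persist locally for smooth manifolds that intersect regularly [11, 23]. For general convex sets the theory is less precise. Hölder regularity gives polynomial upper bounds [6], but these do not determine how two methods compare on a given problem. Norm convergence has been studied one method at a time, through sufficient conditions [1, 7] and through counterexamples for MAP [5, 13], SP [4] and DR [9].

### 1.1 Motivation and contribution

Write $R_X=2P_X-\mathrm{Id}$ and $\mathcal F_{\rm DR}=\frac12(\mathrm{Id}+R_YR_X)$. CARPA iterates the operator

$$\mathcal F_{\gamma,\mu}=(1-\mu)\mathrm{Id}+\mu\big((1-\gamma)\mathcal F_{\rm DR}+\gamma P_YR_X\big).$$

The parameter $\gamma$ was introduced to suppress the spiraling trajectory of DR. However, on a ball tangent to a line, the experiments in [21, Table 2] place CARPA much closer to MAP than to DR. At tolerance $10^{-6}$, MAP, GRAP and CARPA take 6290, 4481 and 3030 steps on average, whereas DR takes 177. This suggests a question: *once the spiral is removed, which curve does CARPA follow?*

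We show that it follows the trajectory of MAP. For $\mu=1$, $0<\gamma\le 1/2$, $Z\neq\emptyset$ and $z_0\in Y$, our estimate reads

$$\sup_{k\ge0}\big\|\mathcal F_{\gamma,1}^{\,k}z_0-T^{\lfloor (1+1/\gamma)k\rfloor}z_0\big\|\le \frac{C}{\gamma}\,d_X(z_0), \tag{1.2}$$

where $C$ is an absolute constant. The right side involves the distance to $X$, which can be arbitrarily small compared with the distance to $Z$. No regularity of the sets is assumed. The contributions are as follows.

- We prove a tracking estimate of the form (1.2) for a family containing SP, RAP, GRAP, RAAR, DRAP and CARPA (Theorem 3.3). The parameters may change at every step, with no summability condition, and the sets may be disjoint.
- We show that norm convergence from all starting points is a property of the pair $(X,Y)$, and does not depend on which damped method is used (Theorem 3.8).
- We show that, on every pair, polynomial rates transfer between MAP and these methods in both directions, with exact constants (Theorem 3.9). The last two results also cover nsCARPA with slowly vanishing $\gamma_k$.

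The factor $1/\gamma$ in (1.2) cannot be improved, and no such estimate holds for DR.

### 1.2 Paper organization

Section 2 collects the properties of MAP that we need. Section 3 defines the family of methods and proves the three theorems. Section 4 treats two subspaces and a ball tangent to a line. One technical lemma is proved in the appendix.

## 2 Mathematical background

The intersection $Z$ may be empty unless stated otherwise.

**Projections.** For a nonempty closed convex set $S$, we denote by $P_S$, $d_S$ and $N_S$ its projection, distance function and normal cone. We have $z-P_Sz\in N_S(P_Sz)$ and, see [3],

$$\langle u-u',x-x'\rangle\ge0\qquad\text{for } u\in N_S(x),\ u'\in N_S(x'), \tag{2.1}$$

$$\|z-z'\|^2\ge\|P_Sz-P_Sz'\|^2+\|(z-P_Sz)-(z'-P_Sz')\|^2 . \tag{2.2}$$

The map $\mathrm{Id}-r(\mathrm{Id}-P_S)$ is nonexpansive for $r\in[0,2]$.

**Alternating projections.** Let $v$ be the element of least norm in the closure of $Y-X$. For $b\in Y$ define

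$$\varepsilon(b)=\big(d_X(b)^2-\|v\|^2\big)^{1/2},\qquad \Sigma(b)=\Big(\sum_{n\ge1}\varepsilon(T^nb)^2\Big)^{1/2}\in[0,\infty].$$

If $Z\ne\emptyset$, then $v=0$ and $\varepsilon(b)=d_X(b)$.

**Fact 2.1** ([8]). *If $Z\neq\emptyset$, every orbit of $T$ converges weakly to a point of $Z$.*

Given $b\in Y$, we write $b_n=T^nb$, $a_n=P_Xb_n$, $\varepsilon_n=\varepsilon(b_n)$ and

$$U_n=b_n-a_n\in N_X(a_n),\qquad W_n=a_n-b_{n+1}\in N_Y(b_{n+1}),$$

$$g_n=\|b_n-b_{n+1}\|=\|U_n+W_n\|,\qquad h_n=g_n^2-g_{n+1}^2 .$$

**Lemma 2.2.** *The sequences $(g_n)$ and $(\varepsilon_n)$ are nonincreasing, and the following hold.*

(i) $\|U_{n+1}-U_n\|^2\le h_n$.

(ii) $g_n^2\le\varepsilon_n^2-\varepsilon_{n+1}^2$, $\ \|U_n-v\|\le\varepsilon_n$ *and* $\|W_n+v\|\le\varepsilon_n$.

(iii) $\sum_n(g_n^2+nh_n)\le2\varepsilon(b)^2$, $\ \sum_n n(g_n^2+nh_n)\le3\Sigma(b)^2$ *and* $n\varepsilon_n^2\le\Sigma(b)^2$.

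(iv) *If $Z\ne\emptyset$, then* $\Sigma(b)\le d_Z(b)$.

*Proof.* By (2.2), $g_n^2\ge\|a_n-a_{n+1}\|^2+\|U_n-U_{n+1}\|^2$. Since $\|a_n-a_{n+1}\|\ge g_{n+1}$, this gives (i).

Next, (2.2) for $Y$ at the points $a_n,b_n$ gives $\|U_n\|^2\ge g_n^2+\|W_n\|^2$. Also $\|W_n\|\ge d_X(b_{n+1})=\|U_{n+1}\|$. This proves the first part of (ii). For the other two parts, note that $U_n,-W_n\in Y-X$ and that $\|d-v\|^2\le\|d\|^2-\|v\|^2$ for every $d\in Y-X$. The monotonicity claims follow from (i) and (ii).

For (iii), we have $\sum_{n\ge m}g_n^2\le\varepsilon_m^2$ and $\sum_{n\ge m}h_n\le g_m^2$. Summing over $m\geq1$, with weights $1$ or $2m-1$, gives

$$\sum_n nh_n\le\sum_n g_n^2\le\varepsilon(b)^2,\qquad \sum_n n^2h_n\le2\sum_n ng_n^2\le2\Sigma(b)^2 .$$

The last bound in (iii) holds because $(\varepsilon_n)$ is nonincreasing. Finally, (iv) follows by summing $\|b_{n+1}-c\|^2\le\|b_n-c\|^2-\varepsilon_n^2$ with $c=P_Zb$. ∎

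## 3 Time rescaling of relaxed projection algorithms

We first put the methods in a common form and attach a clock to each of them. We then prove the tracking estimate and derive its consequences.

### 3.1 The algorithms and their clocks

Given $z_0\in\mathcal H$ and real parameters $(p_k,q_k,r_k)$, consider the iteration

$$\begin{aligned}
x_k&=P_X(z_k), & u_k&=z_k-x_k,\\
y_k&=P_Y(z_k-r_ku_k), & w_k&=z_k-r_ku_k-y_k,\\
z_{k+1}&=z_k-p_ku_k-q_kw_k .
\end{aligned}\tag{3.1}$$

Thus $u_k\in N_X(x_k)$ and $w_k\in N_Y(y_k)$. We measure the damping of step $k$ by the least eigenvalue $\lambda_k$ of

$$Q_k=\begin{bmatrix}p_k(2-p_k)&q_k(r_k-p_k)\\ q_k(r_k-p_k)&q_k(2-q_k)\end{bmatrix}.$$

Expanding the square shows that, for all $z,u,w\in\mathcal H$,

$$\|z-p_ku-q_kw\|^2\le\|z\|^2-\lambda_k\big(\|u\|^2+\|w\|^2\big)-2p_k\langle u,z-u\rangle-2q_k\langle w,z-r_ku-w\rangle. \tag{3.2}$$

Indeed, equality holds if the term with $\lambda_k$ is replaced by the quadratic form of $Q_k$ at $(u,w)$.

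**Definition 3.1** (Schedule and clock). A *schedule* is a sequence $(p_k,q_k,r_k)_{k\ge0}$ together with a number $t_0>0$. Its *clock* $(s_k)$ is defined by $s_0=0$ and

$$\omega_k=1+(r_k-1)t_k,\qquad t_{k+1}=t_k-p_kt_k+q_k\omega_k,\qquad s_{k+1}=s_k+q_k\omega_k .$$

For $\nu>0$, the schedule is *$\nu$-admissible* if $p_k,q_k\ge\nu$, $r_k\in[0,2]$ and $\lambda_k,t_k,\omega_k>0$ for all $k$.

The clock does not depend on $X$ and $Y$. For an admissible schedule, $(t_k)$ is the orbit of (3.1) for the two half-lines $]-\infty,0]$ and $[1,\infty[$.

**Proposition 3.2.** *For a $\nu$-admissible schedule, let $\eta_k=p_k+q_k-q_kr_k$. Then $p_k,q_k<2$, $\lambda_k\le1$, $\eta_k\ge\lambda_k/2$ and*

$$t_{k+1}\le(1-\lambda_k/2)t_k+2\le\max\{t_k,4/\lambda_k\},\qquad p_kt_k+q_k\omega_k\ge\tfrac\nu2(1+t_k). \tag{3.3}$$

*Moreover $s_k\to\infty$, and every $c\in Z$ satisfies*

$$\|z_{k+1}-c\|^2\le\|z_k-c\|^2-\lambda_k\big(\|u_k\|^2+\|w_k\|^2\big). \tag{3.4}$$

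*Proof.* The first two claims follow from the diagonal of $Q_k$. Taking the scalars $z=u=1$ and $w=1-r_k$ in (3.2) gives $(1-\eta_k)^2\le1-\lambda_k$, so $\eta_k\ge\lambda_k/2$. Since $t_{k+1}=(1-\eta_k)t_k+q_k$, the first part of (3.3) follows. The second part holds because $t_k+\omega_k=1+r_kt_k$ is at least $1$ and at least $t_k$.

Summing $2(s_{k+1}-s_k)-(t_{k+1}-t_k)=p_kt_k+q_k\omega_k$ gives $2s_k\ge\nu k/2-t_0$. Finally, (3.4) is (3.2) with $(z,u,w)=(z_k-c,u_k,w_k)$, where both inner products are nonnegative. ∎

For constant parameters with $\lambda>0$ and $r\in[0,2]$, we take $t_0=q/\eta$. Then $t_k=q/\eta$ and $\omega_k=p/\eta$ for all $k$. The schedule is therefore admissible, and

$$s_k=\sigma k,\qquad \sigma=\frac{pq}{p+q-qr}.$$

Table 1 lists the speed $\sigma$ of the standard methods, with $R_X^{\alpha}=(1+\alpha)P_X-\alpha\,\mathrm{Id}$.

| Method | Operator | $(p,q,r)$ | Range with $\lambda>0$ | Speed $\sigma$ |
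|---|---|---|---|---|
| MAP | $P_YP_X$ | $(1,1,1)$ | | $1$ |
| SP | $\frac12(P_X+P_Y)$ | $(\frac12,\frac12,0)$ | | $\frac14$ |
| RAP | $(1-\mu)\mathrm{Id}+\mu P_YP_X$ | $(\mu,\mu,1)$ | $0<\mu<\frac32$ | $\mu$ |
| GRAP | $(1-\mu)\mathrm{Id}+\mu R_Y^{\alpha_2}R_X^{\alpha_1}$ | $(\mu+\mu\alpha_1,\ \mu+\mu\alpha_2,\ 1+\alpha_1)$ | $0<\mu\le1$, $-1<\alpha_i<1$ | $\frac{\mu(1+\alpha_1)(1+\alpha_2)}{1-\alpha_1\alpha_2}$ |
| RAAR | $\mu\mathcal F_{\rm DR}+(1-\mu)P_X$ | $(1,\mu,2)$ | $0<\mu<1$ | $\frac{\mu}{1-\mu}$ |
| DRAP | $P_YR_X^{\mu}+\mu(\mathrm{Id}-P_X)$ | $(1,1,1+\mu)$ | $0\le\mu<1$ | $\frac1{1-\mu}$ |
| CARPA | $\mathcal F_{\gamma,\mu}$ | $(\mu+\mu\gamma,\ \mu,\ 2)$ | $0<\gamma<1$, $0<\mu<\frac2{1+\gamma}$ | $\frac{\mu(1+\gamma)}{\gamma}$ |

*Table 1: Speeds relative to MAP. DR has $(p,q,r)=(1,1,2)$ and $\lambda=0$.*

By *nsCARPA* we mean $z_{k+1}=\mathcal F_{\gamma_k,\mu}z_k$ with $\mu\in\,]0,1]$ and any sequence $\gamma_k\in\,]0,1[$. We take $t_0=1/\gamma_0$. Then

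$$t_{k+1}=(1-\mu\gamma_k)t_k+\mu,\qquad s_{k+1}=s_k+\mu(1+t_k),\qquad \lambda_k\ge\mu^2\gamma_k(1-\gamma_k). \tag{3.5}$$

The last bound holds because $\det Q_k=2\mu^2\gamma_k(2-\mu-\mu\gamma_k)$ and $0<\operatorname{tr}Q_k\le2$. This schedule is $\mu$-admissible.

### 3.2 The tracking estimate

**Theorem 3.3** (Tracking). *Let $X,Y\subset\mathcal H$ be nonempty closed convex sets. Consider a $\nu$-admissible schedule, and numbers $\alpha\ge1$, $\beta\ge0$ such that*

$$t_0\le\alpha\qquad\text{and}\qquad\lambda_k^{-2}\le\alpha^2+\beta^2s_k\quad\text{for all }k. \tag{3.6}$$

*Then, for all $z_0\in\mathcal H$, $b\in Y$ and $k\ge0$,*

$$\big\|z_k-(t_k-1)v-T^{\lfloor s_k\rfloor}b\big\|\le\|z_0-(t_0-1)v-b\|+C_\nu\big(\alpha\,\varepsilon(b)+\beta\,\Sigma(b)\big). \tag{3.7}$$

*The constant $C_\nu$ depends only on $\nu$. The term $\beta\Sigma(b)$ is omitted when $\beta=0$.*

The proof builds a comparison sequence out of the normal vectors of the MAP orbit. The normals to $X$ and to $Y$ are read on two different clocks. This makes the last line of (3.1) hold exactly, so that errors occur only inside the projections. Monotonicity then makes these errors accumulate in squares.

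*Proof.* We write $\lesssim$ for inequality up to a factor depending only on $\nu$, and $C$ for such a factor. Put

$$\tau_k=1+t_k,\qquad \ell(s)=(\alpha^2+\beta^2s)^{1/2},\qquad E=\alpha\,\varepsilon(b)+\beta\,\Sigma(b).$$

**i) Two clocks.** Let $B_k=2\tau_0^2+s_k$ and $A_k=B_k+1-t_k$. Their increments

$$A_{k+1}-A_k=p_kt_k,\qquad B_{k+1}-B_k=q_k\omega_k$$

lie in $]0,2\tau_k]$, and $|A_k-B_k|\le\tau_k$. Let $n_k=\lfloor\min\{A_k,B_k\}\rfloor$. Then $n_k\ge n_0\ge\tau_0^2\geq 1$, and

$$A_k,\ A_{k+1},\ B_k,\ B_{k+1}\in[n_k,\ n_k+4\tau_k].$$

Let $I_k$ be the set of integers in this interval. It has between $4\tau_k$ and $5\tau_k$ elements.

Put $S_k=A_k+B_k$. By (3.3), $S_{k+1}-S_k\ge\nu\tau_k/2$ and $\tau_{k+1}\le\tau_k+2$. Hence $\tau_{k+1}^2-\tau_k^2\le8\tau_k\le\frac{16}\nu(S_{k+1}-S_k)$, and

$$\tau_k^2\le\tau_0^2+\tfrac{16}{\nu}S_k\le n_k+\tfrac{16}\nu(2n_k+8\tau_k).$$

It follows that $\tau_k^2\lesssim n_k$, and then $s_k\le B_k\lesssim n_k$. Also, (3.3) and (3.6) give $t_k\le4\ell(s_k)$ by induction. Therefore

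$$\tau_k^2\lesssim n\qquad\text{and}\qquad\tau_k+\lambda_k^{-1}\lesssim\ell(n)\qquad\text{for } n\in I_k. \tag{3.8}$$

If $n\in I_k$, the interval $[S_k,S_{k+1}]$ lies within distance $8\tau_k\lesssim\ell(n)$ of $2n$. These intervals have disjoint interiors and lengths at least $\nu\tau_k/2$. Thus, for every $n$,

$$\sum_{k:\,n\in I_k}\tau_k\lesssim\ell(n). \tag{3.9}$$

**ii) The comparison sequence.** Let $U(s)=U_{\lfloor s\rfloor}$ and $W(s)=W_{\lfloor s\rfloor}$. Define

$$\hat z_k=b-\int_0^{A_k}U-\int_0^{B_k}W,\qquad \hat u_k=\frac1{p_k}\int_{A_k}^{A_{k+1}}U,\qquad \hat w_k=\frac1{q_k}\int_{B_k}^{B_{k+1}}W .$$

Then $\hat z_{k+1}=\hat z_k-p_k\hat u_k-q_k\hat w_k$. Note that $\hat u_k$ is the mean of $t_kU$ on $[A_k,A_{k+1}]$, and $\hat w_k$ is the mean of $\omega_kW$ on $[B_k,B_{k+1}]$.

Fix $k$ and write $m=n_k$. Since $U_n+W_n=b_n-b_{n+1}$, we have

$$\hat z_k=b_m-\int_m^{A_k}U-\int_m^{B_k}W. \tag{3.10}$$

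Define the local error

$$\delta_k=\tau_k\Big(g_m^2+\tau_k\sum_{n\in I_k}h_n\Big)^{1/2},$$

and write $\approx$ for equality up to a vector of norm $\lesssim\delta_k$. For $n\in I_k$, Lemma 2.2(i) and the Cauchy–Schwarz inequality give $\tau_kU_n\approx\tau_kU_m$. Since $g_n\le g_m$, we also have $\tau_kW_n\approx-\tau_kU_m$, $b_{n+1}\approx b_m$ and $a_n\approx a_m$. Using (3.10) and $B_k-A_k=t_k-1$, we obtain

$$\hat u_k\approx t_kU_m,\qquad \hat w_k\approx-\omega_kU_m,\qquad \hat z_k\approx b_m+(t_k-1)U_m .$$

Now $b_m-U_m=a_m$ and $t_k-1-r_kt_k+\omega_k=0$. Hence

$$\hat z_k-\hat u_k\approx a_n,\qquad \hat z_k-r_k\hat u_k-\hat w_k\approx b_{n+1}\qquad\text{for } n\in I_k. \tag{3.11}$$

**iii) One step.** Let $\Delta z=z_k-\hat z_k$, $\Delta u=u_k-\hat u_k$ and $\Delta w=w_k-\hat w_k$. For $s\in[A_k,A_{k+1}]$ we have $t_kU(s)\in N_X(a_{\lfloor s\rfloor})$. So (2.1) gives

$$0\le\langle u_k-t_kU(s),\ x_k-a_{\lfloor s\rfloor}\rangle=\langle\Delta u+\zeta(s),\ \Delta z-\Delta u+\zeta'(s)\rangle,$$

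where $\zeta(s)=\hat u_k-t_kU(s)\approx0$ and $\zeta'(s)=\hat z_k-\hat u_k-a_{\lfloor s\rfloor}\approx0$. The function $\zeta$ has mean zero. Averaging over $s$ therefore removes the term $\langle\zeta(s),\Delta z-\Delta u\rangle$, and leaves

$$\langle\Delta u,\Delta z-\Delta u\rangle\ge-C\delta_k(\|\Delta u\|+\delta_k).$$

In the same way, we average $0\le\langle w_k-\omega_kW(s),\,y_k-b_{\lfloor s\rfloor+1}\rangle$ over $[B_k,B_{k+1}]$ and use the second relation in (3.11). This gives

$$\langle\Delta w,\Delta z-r_k\Delta u-\Delta w\rangle\ge-C\delta_k(\|\Delta w\|+\delta_k).$$

Apply (3.2) to $(\Delta z,\Delta u,\Delta w)$. By Young's inequality and $\lambda_k\le1$,

$$\begin{aligned}\|z_{k+1}-\hat z_{k+1}\|^2&\le\|\Delta z\|^2-\lambda_k(\|\Delta u\|^2+\|\Delta w\|^2)+C\delta_k(\|\Delta u\|+\|\Delta w\|+\delta_k)\\&\le\|z_k-\hat z_k\|^2+C\delta_k^2/\lambda_k .\end{aligned}$$

**iv) Summation.** For each $n\in I_k$ we have $g_m^2\le g_n^2+\sum_{i\in I_k}h_i$. Averaging over $n\in I_k$ and using (3.8), we get

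$$\delta_k^2\lesssim\tau_k\sum_{n\in I_k}(g_n^2+\tau_k^2h_n)\lesssim\tau_k\sum_{n\in I_k}(g_n^2+nh_n).$$

By (3.8), (3.9) and Lemma 2.2(iii),

$$\sum_k\frac{\delta_k^2}{\lambda_k}\lesssim\sum_n\ell(n)^2(g_n^2+nh_n)\lesssim E^2 .$$

Consequently, for all $k$,

$$\|z_k-\hat z_k\|\le\|z_0-\hat z_0\|+CE. \tag{3.12}$$

**v) Return to the MAP orbit.** With $m=n_k$ again, (3.10) can be written as

$$\hat z_k-(t_k-1)v-b_m=-\int_m^{A_k}(U-v)-\int_m^{B_k}(W+v).$$

By Lemma 2.2(ii), this vector has norm at most $8\tau_k\varepsilon_m$, and $\|b_m-b_{\lfloor B_k\rfloor}\|\le4\tau_k\varepsilon_m$. By (3.8) and Lemma 2.2(iii), $\tau_k\varepsilon_m\lesssim\ell(m)\varepsilon_m\le E$. Finally,

$$\|b_{\lfloor B_k\rfloor}-b_{\lfloor s_k\rfloor}\|\le(2\tau_0^2+1)^{1/2}\Big(\sum_ng_n^2\Big)^{1/2}\lesssim\alpha\,\varepsilon(b).$$

Thus $\|\hat z_k-(t_k-1)v-b_{\lfloor s_k\rfloor}\|\lesssim E$ for every $k$, including $k=0$. Together with (3.12), this proves (3.7). ∎

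**Corollary 3.4.** *Suppose $Z\ne\emptyset$ and $z_0\in Y$.*

(i) *Every method in Table 1 satisfies $\sup_k\|z_k-T^{\lfloor\sigma k\rfloor}z_0\|\le C\,d_X(z_0)$, where $C$ depends only on its parameters.*

(ii) *For every sequence $\gamma_k\in[\gamma_{\min},\gamma_{\max}]\subset\,]0,1[$, nsCARPA satisfies*

$$\sup_k\big\|z_k-T^{\lfloor s_k\rfloor}z_0\big\|\le\frac{C_\mu\,d_X(z_0)}{\mu^2\gamma_{\min}(1-\gamma_{\max})}.$$

*In particular, (1.2) holds.*

*Proof.* Take $b=z_0$ and $\beta=0$ in Theorem 3.3. Use $\alpha=4/\lambda$ for (i), and $1/\alpha=\mu^2\gamma_{\min}(1-\gamma_{\max})$ for (ii). ∎

Part (ii) holds for all sequences, so it covers those produced by adaptive rules. An example is the residual-based rule of [21] with $\gamma_{\min}>0$. Up to the stated error, such a rule changes only the speed at which the MAP trajectory is traversed.

### 3.3 Norm convergence and convergence rates

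From now on $Z\ne\emptyset$.

**Definition 3.5.** A schedule is *overdamped* if it is of one of the following two types.

- **(U)** It is $\nu$-admissible for some $\nu>0$, and $\inf_k\lambda_k>0$.
- **(V)** It is nsCARPA with $\mu=1$, $\gamma_0\le1/2$ and $0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\to0$.

Type (U) contains all the methods of Corollary 3.4. Type (V) allows the damping to vanish, as for $\gamma_k=\frac12(k+1)^{-\vartheta}$ with $0<\vartheta<1$. The next lemma is proved in Appendix A.

**Lemma 3.6.** *For an overdamped schedule there is $K\ge1$, depending only on the schedule, such that the following hold.*

(i) *$t_k+(s_{k+1}-s_k)\le K/\lambda_k$ and $\lambda_k^2s_k\to\infty$. For type (V), $s_k\sim\sum_{j<k}(1+1/\gamma_j)$.*

(ii) *For every orbit and every $m$, there are points $\bar y_k\in\operatorname{conv}\{P_Zz_m,y_m,y_{m+1},\dots\}\subset Y$, $k\ge m$, with*

$$\sum_{k\ge m}\Big(\lambda_k\|z_k-\bar y_k\|^2+\lambda_k^{-1}d_X(\bar y_k)^2\Big)\le K\,d_Z(z_m)^2 .$$

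We can now show that the tail of an orbit of either method is tracked by the other method, with vanishing relative error.

**Proposition 3.7.** *For an overdamped schedule there is a sequence $\rho_m\to0$, depending only on the schedule, such that the following hold for all $m\ge1$.*

(i) *For $b\in Y$, the orbit started at $z_0=T^{2m}b$ satisfies*

$$\sup_{k}\big\|z_k-T^{2m+\lfloor s_k\rfloor}b\big\|\le\rho_m\,d_Z(T^mb).$$

(ii) *For every orbit $(z_k)$ there are an index $j\ge m$ with $s_j\le2s_m$ and a point $b\in Y$ such that*

$$\sup_{k\ge j}\big\|z_k-T^{\lfloor s_k-s_j\rfloor}b\big\|\le\rho_m\,d_Z(z_m).$$

*Moreover $\|b-c\|\le\|z_0-c\|$ for all $c\in Z$.*

*Proof.* It suffices to find such a sequence for each part separately.

(i) Since $\lambda_k^2s_k\to\infty$, for every $\beta>0$ condition (3.6) holds with some $\alpha=\alpha(\beta)$. Lemma 2.2(iii)–(iv), applied to $T^mb$, gives $\varepsilon(z_0)\le m^{-1/2}d_Z(T^mb)$ and $\Sigma(z_0)\le d_Z(T^mb)$. Theorem 3.3 then yields the claim with

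$$\rho_m=C_\nu\inf_{\beta>0}\big(\alpha(\beta)m^{-1/2}+\beta\big)\to0 .$$

(ii) Put $D=d_Z(z_m)$ and $\beta_m=\sup_{k\ge m}(\lambda_k^2s_k)^{-1/2}$, so that $\beta_m\to0$. Let $J=\{j\ge m:s_j\le2s_m\}$. We have $\sum_{j\in J}(s_{j+1}-s_j)\ge s_m$, so Lemma 3.6(i) gives $\sum_{j\in J}\lambda_j^{-1}\ge s_m/K$. By Lemma 3.6(ii), there is $j\in J$ for which $b=\bar y_j$ satisfies

$$\lambda_j^2\|z_j-b\|^2+d_X(b)^2\le K^2D^2/s_m .$$

Since $\lambda_j^{-1}\le\beta_m\sqrt{2s_m}$, we get $\|z_j-b\|\le\sqrt2K\beta_mD$.

Restart the schedule at step $j$, with $t_j$ as its initial value. Its clock is then $s_k-s_j$. For $k\ge j$,

$$\lambda_k^{-2}\le\beta_m^2s_k\le2\beta_m^2s_m+\beta_m^2(s_k-s_j).$$

Also $t_j\le K/\lambda_j$. Thus (3.6) holds with $\alpha=K\beta_m\sqrt{2s_m}$ and $\beta=\beta_m$. We have $\alpha\,d_X(b)\le\sqrt2K^2\beta_mD$ and $\Sigma(b)\le d_Z(b)\le D+\|z_j-b\|$. Theorem 3.3 now gives the claim with $\rho_m=O(\beta_m)$.

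For $c\in Z$, nonexpansiveness and (3.4) show that $P_Zz_m$ and all $y_k$ lie within distance $\|z_0-c\|$ of $c$. Hence so does $b$. ∎

**Theorem 3.8** (Norm convergence). *For closed convex sets $X,Y\subset\mathcal H$ with $Z\ne\emptyset$, the following are equivalent.*

(a) *MAP converges in norm from every starting point.*

(b) *For some overdamped schedule, (3.1) converges in norm from every starting point.*

(c) *For every overdamped schedule, (3.1) converges in norm to a point of $Z$ from every starting point.*

*Proof.* Assume (a). By Fact 2.1, $d_Z(T^nb)\to0$ for all $b$. Proposition 3.7(ii) then gives $\limsup_kd_Z(z_k)\le\rho_md_Z(z_0)$ for every $m$, so $d_Z(z_k)\to0$. By (3.4), $\|z_l-z_k\|\le2d_Z(z_k)$ for $l\ge k$. This proves (c). Clearly (c) implies (b).

Assume (b). Every MAP orbit enters $Y$ after one step, so let $b\in Y$. Let $b^\star\in Z$ be the weak limit of $T^nb$, and let $z^\star$ be the norm limit of the orbit of (3.1) started at $T^{2m}b$. By Proposition 3.7(i),

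$$\limsup_k\|T^{2m+\lfloor s_k\rfloor}b-z^\star\|\le\rho_md_Z(b).$$

Weak lower semicontinuity of the norm gives $\|b^\star-z^\star\|\le\rho_md_Z(b)$. The nonincreasing sequence $\|T^nb-b^\star\|$ therefore has limit at most $2\rho_md_Z(b)$. Letting $m\to\infty$ proves (a). ∎

For instance, on the sets of Hundal [13], every overdamped schedule has an orbit that does not converge in norm. In infinite dimension, the convergence statements of [21] must thus be read in the weak sense, as they are in [15]. In the other direction, every condition on $(X,Y)$ that guarantees norm convergence of MAP does so for all overdamped schedules.

To compare rates, fix a closed ball $\mathbb B$ centered at a point of $Z$. For a given schedule, put

$$e_k=\sup_{z_0\in\mathbb B}d_Z(z_k),\qquad e_n^{\rm MAP}=\sup_{b\in\mathbb B\cap Y}d_Z(T^nb).$$

**Theorem 3.9** (Exact transfer of rates). *For closed convex sets $X,Y\subset\mathcal H$ with $Z\neq\emptyset$, every overdamped schedule and every $\kappa>0$,*

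$$\limsup_{k\to\infty}s_k^\kappa e_k=\limsup_{n\to\infty}n^\kappa e^{\rm MAP}_n\quad\text{in }[0,\infty].$$

*If this value is finite, the lower limits are also equal. In particular, for $0<c<\infty$,*

$$e_n^{\rm MAP}\sim c\,n^{-\kappa}\quad\Longleftrightarrow\quad e_k\sim c\,s_k^{-\kappa}.$$

*Proof.* Let $k(s)=\min\{k:s_k\ge s\}$. Lemma 3.6(i) gives $s_{k+1}-s_k=o(\sqrt{s_k})$, so $s_{k(s)}\sim s$. The functions $f(s)=e_{k(s)}$ and $f_0(s)=e^{\rm MAP}_{\lfloor s\rfloor}$ are bounded and nonincreasing. It suffices to compare $F(s)=s^\kappa f(s)$ with $F_0(s)=s^\kappa f_0(s)$.

Fix $\theta\in\,]0,1/4[$ and let $s\to\infty$. Apply Proposition 3.7(ii) with $m=k(\theta s)$ and $k=k(s)$. Eventually $s_j\le2s_m\le3\theta s$, so

$$f(s)\le f_0\big((1-3\theta)s\big)+o(1)f(\theta s). \tag{3.13}$$

Next apply Proposition 3.7(i) with $m=\lceil\theta s\rceil$ and $k=k((1-3\theta)s)$. Eventually $2m+s_k\le s$, and $T$ maps $\mathbb B$ into itself. So

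$$f_0(s)\le f\big((1-3\theta)s\big)+o(1)f_0(\theta s). \tag{3.14}$$

Suppose that $F_0$ is bounded. By (3.13),

$$F(s)\le(1-3\theta)^{-\kappa}F_0\big((1-3\theta)s\big)+o(1)F(\theta s).$$

Hence $F(s)\le M+\frac12F(\theta s)$ for some $M$ and all large $s$. As $F$ is bounded on bounded intervals, it is bounded. The last term in the display therefore tends to zero. Letting $s\to\infty$ and then $\theta\to0$ gives $\limsup F\le\limsup F_0$ and $\liminf F\le\liminf F_0$.

By (3.14), the same argument applies with $F$ and $F_0$ exchanged. Thus either both functions are unbounded, or both are bounded and have the same upper and lower limits. ∎

**Remark 3.10** (Relation with existing work). Transferring convergence between two evolutions by comparing their tails is a classical idea of Passty [19] and Miyadera and Kobayasi [17]. Güler [12] compared the proximal point method with the gradient flow to show that it can fail to converge in norm. Error bounds for the implicit Euler scheme of a convex gradient flow that are uniform in time appear in [18, 20]. These comparisons involve a flow and discretizations of that same flow, whereas the methods in (3.1) have no small step size and their parameters may jump.

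Kovachki and Stuart [14] showed that momentum methods with small steps approximate a rescaled gradient flow, for smooth objectives on bounded time intervals. Zheng and Chen [23] compare the limits of MAP and of accelerated variants near a clean intersection of smooth manifolds. Theorem 3.3 is global, uniform in time and needs no smoothness. We are not aware of earlier versions of Theorems 3.3, 3.8 or 3.9, even for constant parameters.

## 4 Examples

We apply the results to two of the test problems in [21].

### 4.1 Feasibility of two subspaces

Let $X=\mathbb R\times\{0\}$, and let $Y$ be the line spanned by $z_0=(\cos\theta,\sin\theta)$. Then $d_X(z_0)=\sin\theta$, and the MAP orbit stays in the segment $[0,z_0]$. With $\mu=1$, CARPA is the linear map

$$M=\begin{bmatrix}\cos^2\theta&-\cos\theta\sin\theta\\ \cos\theta\sin\theta&\cos^2\theta-\gamma\end{bmatrix}.$$

**Proposition 4.1** (Sharpness). *Whatever clock is used, the factor $C/\gamma$ in (1.2) cannot be replaced by $o(1/\gamma)$ as $\gamma\to0$. For DR, no finite factor is valid.*

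*Proof.* Take $\theta=\gamma\to0$. Then

$$M=\mathrm{Id}+\gamma G+O(\gamma^2),\qquad G=\begin{bmatrix}0&-1\\1&-1\end{bmatrix},$$

and $G$ has eigenvalues $(-1\pm i\sqrt3)/2$. For $k=\lfloor2\pi/(\sqrt3\gamma)\rfloor$ we obtain

$$M^k\to\exp(2\pi G/\sqrt3)=-e^{-\pi/\sqrt3}\,\mathrm{Id}.$$

So the distance from $z_k$ to $[0,z_0]$ tends to $e^{-\pi/\sqrt3}$, while $d_X(z_0)/\gamma\to1$.

For $\gamma=0$, the matrix $M$ is $\cos\theta$ times the rotation by $\theta$. Take $k=\lfloor\pi/\theta\rfloor$ and let $\theta\to0$. The distance from $z_k$ to $[0,z_0]$ tends to $1$, while $d_X(z_0)\to0$. ∎

### 4.2 Feasibility of a ball tangent to a line

After a rigid motion, $X=\mathbb R\times\{0\}$ and $Y$ is the unit disc centered at $(0,1)$, so $Z=\{0\}$. Let $\xi_n$ be the first coordinate of $T^nb$. Then $\xi_{n+1}=\xi_n/\sqrt{1+\xi_n^2}$, and hence

$$\xi_n^2=\frac{\xi_0^2}{1+n\xi_0^2},\qquad T^nb=\Big(\xi_n,\ 1-\sqrt{1-\xi_n^2}\Big)\quad(n\ge1).$$

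Thus $e_n^{\rm MAP}\sim n^{-1/2}$ for every ball $\mathbb B$ of positive radius. Theorem 3.9 gives $e_k\sim s_k^{-1/2}$ for every overdamped schedule, without any analysis of the relaxed iterations. Table 2 lists some cases. The constant parameters are those used in [21], with $\mu=1$.

| Method | MAP | GRAP, $\alpha_1=\alpha_2=0.4$ | CARPA, $\gamma=0.5$ | nsCARPA, $\gamma_k=\frac12(k+1)^{-\vartheta}$, $0<\vartheta<1$ |
|---|---|---|---|---|
| $e_k\sim$ | $k^{-1/2}$ | $(7k/3)^{-1/2}$ | $(3k)^{-1/2}$ | $\sqrt{(1+\vartheta)/2}\;k^{-(1+\vartheta)/2}$ |

*Table 2: Exact asymptotic errors for a ball tangent to a line.*

Constant damping changes only the leading constant, whereas vanishing damping improves the exponent. By Theorem 3.9, the same is true on every pair of sets for which $e_n^{\rm MAP}\sim c\,n^{-\kappa}$.

## 5 Conclusions

On arbitrary closed convex sets, CARPA and the other damped methods of the form (3.1) follow the trajectory of MAP on an explicit clock. This reduces questions about their norm convergence and polynomial rates to the same questions for MAP, one pair of sets at a time. DR, which has no damping, does not satisfy the tracking estimate. Theorems 3.8 and 3.9 do not cover the borderline schedules $\gamma_k\sim a/k$, and we have not optimized the constant $C_\nu$.

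## Appendix A. Proof of Lemma 3.6

Here $\lesssim$ and $\asymp$ hide factors depending only on the schedule. Put $D=d_Z(z_m)$. By (3.4),

$$\sum_{k\ge m}\lambda_k\big(\|u_k\|^2+\|w_k\|^2\big)\le D^2. \tag{A.1}$$

### A.1 Schedules of type (U)

We have $\lambda_k\asymp1$. By Proposition 3.2, $(t_k)$ is bounded and $s_k\to\infty$. Since $s_{k+1}-s_k\le2(1+t_k)$, part (i) follows.

For (ii), take $\bar y_k=y_k$. Both $\|z_k-y_k\|$ and $\|x_k-y_k\|$ are at most $2\|u_k\|+\|w_k\|$, so (A.1) gives the claim.

### A.2 Schedules of type (V)

**The clock.** Let $L_k=\gamma_{k+1}^{-1}-\gamma_k^{-1}$ and $L=\sup_kL_k$. We have $t_0=1/\gamma_0$ and $t_{k+1}=(1-\gamma_k)t_k+1$. Induction gives

$$t_k\ge2\qquad\text{and}\qquad\frac1{(1+L)\gamma_k}\le t_k\le\frac1{\gamma_k}.$$

For the middle inequality, the inductive step is $t_{k+1}\ge(\gamma_k^{-1}+L)/(1+L)$. By (3.5) and Proposition 3.2, $\gamma_k/2\le\lambda_k\le2\eta_k=2\gamma_k$. Hence $\lambda_k\asymp\gamma_k\asymp1/t_k$. As $s_{k+1}-s_k=1+t_k$, the first bound in (i) follows.

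Next,

$$\gamma_{k+1}^{-2}-\gamma_k^{-2}=L_k(2\gamma_k^{-1}+L_k)\le2(1+L)L_k(s_{k+1}-s_k).$$

Since $L_k\to0$, summation gives $\gamma_k^{-2}=o(s_k)$, that is, $\lambda_k^2s_k\to\infty$.

Finally, $\chi_k=1-\gamma_kt_k\ge0$ satisfies $\chi_{k+1}\le(1-\gamma_k)\chi_k+\gamma_kL_k$. We have $\sum_k\gamma_k=\infty$ because $\gamma_k^{-1}=o(k)$. Thus $\chi_k\to0$, and $s_k\sim\sum_{j<k}(1+1/\gamma_j)$. This proves (i).

**The averaged points.** Put $\bar x_m=\bar y_m=P_Zz_m$. For $k\ge m$, define

$$\bar x_{k+1}=\Big(1-\frac1{t_k}\Big)\bar x_k+\frac{x_k}{t_k}\in X,\qquad \bar y_{k+1}=\Big(1-\frac1{t_{k+1}}\Big)\bar y_k+\frac{y_k}{t_{k+1}}\in Y,$$

$$\psi_k=z_k-\bar x_k,\qquad \phi_k=\psi_k-t_k(\bar y_k-\bar x_k).$$

Then $\|\psi_m\|=\|\phi_m\|=D$. From $z_{k+1}=y_k+(1-\gamma_k)(z_k-x_k)$ and $t_{k+1}-1=(1-\gamma_k)t_k$, we obtain $\phi_{k+1}=(1-\gamma_k)\phi_k$. Therefore

$$\sum_{k\ge m}\gamma_k\|\phi_k\|^2\le D^2. \tag{A.2}$$

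Apply (3.2) to $(\psi_k,u_k,w_k)$. Since $\langle u_k,x_k-\bar x_k\rangle\ge0$ and $\langle w_k,y_k-\bar y_k\rangle\ge0$, we get

$$\|z_{k+1}-\bar x_k\|^2\le\|\psi_k\|^2-2\langle w_k,\bar y_k-\bar x_k\rangle\le\|\psi_k\|^2+\frac2{t_k}\|w_k\|\big(\|\psi_k\|+\|\phi_k\|\big).$$

The vector $\psi_{k+1}$ is the convex combination of $z_{k+1}-\bar x_k$ and $z_{k+1}-x_k=-\gamma_ku_k-w_k$ with weights $1-1/t_k$ and $1/t_k$. Convexity of $\|\cdot\|^2$ and Young's inequality give

$$\|\psi_{k+1}\|^2\le\Big(1-\frac1{2t_k}\Big)\|\psi_k\|^2+\frac1{t_k}\big(\|\phi_k\|^2+2\|u_k\|^2+5\|w_k\|^2\big).$$

Summing, and using (A.1), (A.2) and $\lambda_k\asymp\gamma_k\asymp1/t_k$, we find

$$\sum_{k\ge m}\lambda_k\big(\|\psi_k\|^2+\|\phi_k\|^2\big)\lesssim D^2 .$$

Part (ii) follows, because

$$t_k\,d_X(\bar y_k)\le t_k\|\bar y_k-\bar x_k\|\le\|\psi_k\|+\|\phi_k\|\qquad\text{and}\qquad\|z_k-\bar y_k\|\le2\|\psi_k\|+\|\phi_k\|. \qquad ∎$$
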